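\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Gr}{\mathcal{G}}
\allowdisplaybreaks

\title{Public goods games in large groups:\\ the optimal weak-selection threshold under birth--death updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On regular networks, the synergy factor needed for cooperation in a public goods game (PGG) grows at least in proportion to group size. Here, we determine how far heterogeneous networks can lower this requirement, under birth--death updating, averaged payoffs and weak selection. Among connected unweighted networks with at most $N$ nodes and minimum degree at least $d$, where $2\le d\le N/2$, the smallest critical synergy factor equals
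\[
\max\{1,(d^4/N)^{1/3}\}
\]
up to absolute constant factors. A bounded threshold is therefore possible exactly when $d=O(N^{1/4})$. When $d=o(N^{1/4})$, explicit triangle-free networks have thresholds tending to $2$. As their groups grow, a contributor recovers a vanishing share of its own contribution, and the thresholds under pairwise comparison and death--birth updating diverge. Cooperation in PGGs can thus evolve without small groups, clustering or appreciable self-reciprocity.
\end{abstract}

\section*{Teaser}
Under weak birth--death selection, a fixed return on investment can sustain cooperation until the smallest group reaches the fourth root of the population size.

\section*{Introduction}
Collective action becomes harder as groups become larger~\cite{olson}. In the public goods game (PGG), a contribution is multiplied by a synergy factor $r$ and divided among $G$ players, so only the fraction $r/G$ returns to the contributor. Population structure can compensate for such losses by bringing cooperators together~\cite{lieberman,ohtsuki,santos}. Under weak selection, its effect can be computed from the meeting times of ancestral random walks~\cite{allen17,allenmcavoy}; see Ref.~\cite{review} for a recent review.

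For PGGs played in the neighborhoods of a network, Su et al.~\cite{su} treated regular graphs, and Wang and Su~\cite{wangsu} obtained the critical synergy factor $r^\star$ of an arbitrary network. Under birth--death (BD) updating, a regular graph has $r^\star=G(N-1)/(N-G)>G$, so cooperation is favored only after it has become individually profitable. Among the families solved in Ref.~\cite{wangsu}, the limiting BD thresholds with averaged payoffs are $3$ for rings, $4$ for stars and joined stars, and $27/5$ for ceiling fans. All of these networks contain groups of two or three players. Wang and Su explain the success of PGGs by clustering and by self-reciprocity, the share of a contribution that returns to its author. They also find similar thresholds under different update rules on the networks they examine. This leaves open how low the threshold can be when every group is large, so that self-reciprocity is negligible.

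BD updating may seem an unpromising setting for this question. In the pairwise donation game, it cannot favor cooperation on any isothermal graph under weak selection~\cite{isothermal}. Two recent studies get around this obstruction. Brewster~\cite{brewster} mixes BD with death--birth steps on a star. Closest to our work, Chowdhury~\cite{chowdhury} uses widely separated edge weights on a fixed number of sites to create rarely replaced nodes with aligned followers, and brings the critical benefit-to-cost ratio arbitrarily close to $1$. Our construction also relies on protected nodes and their followers. On an unweighted network, however, every asymmetry has to be produced by additional individuals, who themselves play and compete. Moreover, PGG benefits travel two steps, so a node must control its second neighbors.

Here, we find how many individuals this requires. For BD updating with averaged payoffs and weak selection, we construct networks whose threshold tends to $2$ while all their groups grow polynomially with the population. We then prove a lower bound for every network of minimum degree at least two. The construction and the bound match up to constant factors for all $2\le d\le N/2$.

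\section*{Results}

\subsection*{PGGs under birth--death updating}
We use the model of Ref.~\cite{wangsu}. Networks are finite, connected, undirected and unweighted, without self-loops. Node $i$ has neighbor set $\Nb_i$ and degree $k_i$, and $k_{ij}\in\{0,1\}$ denotes adjacency. Each node $i$ hosts a game in the group $\Gr_i=\{i\}\cup\Nb_i$, of size $G_i=k_i+1$. A cooperator ($x_i=1$) pays one unit in each of its $G_i$ games, and a defector ($x_i=0$) pays nothing. Each pool is multiplied by $r$ and shared equally within the group.

Let $M_{ij}=1/G_i$ for $j\in\Gr_i$ and $M_{ij}=0$ otherwise. The payoff of $i$, averaged over its games, is
\begin{equation}\label{eq:payoff}
f_i=r\sum_jK_{ij}x_j-x_i,\qquad K=M^2,\qquad K_{ij}=\frac1{G_i}\sum_{l\in\Gr_i\cap\Gr_j}\frac1{G_l}.
\end{equation}
In a BD step, a node is chosen with probability proportional to $\exp(\delta f_i)$ and passes its strategy to a uniformly chosen neighbor. Let $\rho$ be the fixation probability of one uniformly placed cooperator, which is $1/N$ at $\delta=0$. Weak selection \emph{favors cooperation} if $\mathrm d\rho/\mathrm d\delta>0$ at $\delta=0$.

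\subsection*{The optimal condition for cooperation}
Write $v_i=1/k_i$ for the unnormalized reproductive value of node $i$~\cite{maciejewski}, and $v(S)=\sum_{i\in S}v_i$ for a set $S$. The temperature~\cite{lieberman} of $i$ is $T_i=v(\Nb_i)$. Under neutral drift, an ancestral lineage is a continuous-time random walk with generator
\[
(Qh)(i)=\sum_{l\in\Nb_i}v_l\,\bigl(h(l)-h(i)\bigr).
\]
Let $\tau_{ij}$ be the expected meeting time of two independent lineages started at $i$ and $j$, and let $D=Q\tau$. The symmetric matrix $\tau$ is determined by
\begin{equation}\label{eq:tau}
\tau_{ii}=0,\qquad D_{ij}+D_{ji}=-1\quad(i\ne j).
\end{equation}
Wang and Su~\cite[Supplementary Note 1]{wangsu} show that cooperation is favored if and only if $r\Upsilon>\Gamma$, where
\begin{equation}\label{eq:criterion}
\Gamma=\sum_iv_iD_{ii}=\sum_{i,l}k_{il}v_iv_l\tau_{il},\qquad
\Upsilon=\sum_{i,j}v_iK_{ij}D_{ij}.
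\end{equation}
These are their quantities $\tilde\tau^{(1)}$ and $\tilde\Upsilon^{(1)}$. We set $r^\star=\Gamma/\Upsilon$ if $\Upsilon>0$, and $r^\star=\infty$ otherwise.

Let $r_{\min}(N,d)$ be the smallest $r^\star$ among networks with at most $N$ nodes and all degrees at least $d$.

\begin{theorem}\label{thm:main}
Under BD updating with averaged payoffs and weak selection, there are absolute constants $c_1,c_2>0$ such that, for all integers $2\le d\le N/2$,
\[
c_1\max\Bigl\{1,\Bigl(\frac{d^4}{N}\Bigr)^{1/3}\Bigr\}\le r_{\min}(N,d)\le c_2\max\Bigl\{1,\Bigl(\frac{d^4}{N}\Bigr)^{1/3}\Bigr\}.
\]
Moreover, $1\le r_{\min}(N,d)\le2+o(1)$ as $d^4/N\to0$.
\end{theorem}

Thus group size is no obstacle up to order $N^{1/4}$. Beyond that point, the optimal threshold grows as $d^{4/3}$. It reaches the regular-graph order $d$ only when $d$ is comparable to $N$. Theorem~\ref{thm:main} follows from the next two theorems (Methods).

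\subsection*{Synthetic networks}
Take integers $g\ge1$ and $q\ge s\ge2$, and put $n=s^2q$. The network $\mathcal F(g,q,s)$ consists of the following blocks of nodes.
\begin{itemize}
\item Each cell of an $n\times n$ grid has a block $L$ of \emph{leaders} and two blocks $A$ and $B$ of \emph{followers}.
\item Each row and each column has a block $R$ of \emph{relays}.
\item The whole population shares one block $H$ of \emph{hubs}.
\end{itemize}
For each cell, join $L$ to $A$, $A$ to $B$, and $B$ to $H$. Also join $L$ to the relay blocks of its row and its column. Joining two blocks means adding all edges between them, and there are no other edges. Table~\ref{tab} gives the block sizes. The network is bipartite, with all $L$ and $B$ blocks on one side.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Block $X$ & Size & Degree & Order of $v(X)$ & Order of temperature\\
\midrule
$L$ & $g$ & $g(q+2)$ & $1/q$ & $1/(sq)$\\
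$A$ & $gq$ & $g(1+sq^2)$ & $1/(sq)$ & $1/q$\\
$B$ & $gsq^2$ & $g(q+s^3q^3)$ & $1/(s^2q)$ & $1/(sq)$\\
$H$ & $gs^3q^3$ & $gs^5q^4$ & $1/(s^2q)$ & $s^2q$\\
$R$ & $g$ & $gs^2q$ & $1/(s^2q)$ & $s^2$\\
\bottomrule
\end{tabular}
\caption{\textbf{The blocks of $\mathcal F(g,q,s)$.} Sizes and degrees are exact. The last two columns hold up to absolute constant factors.}\label{tab}
\end{table}

\begin{theorem}\label{thm:construction}
There is an absolute constant $s_0$ such that, for all integers $g\ge1$ and $q\ge s\ge s_0$, the network $\mathcal F(g,q,s)$ has minimum degree $g(q+2)$, at most $2gs^5q^4$ nodes, and BD threshold
\[
r^\star=2g\,\bigl(1+O(s^{-1/2})\bigr).
\]
The implied constant is absolute.
\end{theorem}

The proof is in Supplementary Note 2. For intuition, take $g=1$. Degrees increase steeply along $L,A,B,H$, so strategies flow mostly away from the leader. Its followers copy it long before it is replaced. Its payoff is then close to $r-1$ if it cooperates and close to $0$ if it defects, although almost none of its income comes from its own contribution. To reach another leader, its strategy passes through a relay, which pays the cost and gains almost nothing by doing so. The benefit is collected once and the cost is paid twice, giving $r>2$.

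With $g$ leaders in a cell, each has a share $1/g$ of the influence on the followers. For fixed $s$, the minimum degree is of order $gq$ and the population is of order $gq^4$. Eliminating $q$ gives a threshold of order $(d^4/N)^{1/3}$.

\subsection*{A limit on any population structure}
No other architecture improves on this construction by more than a constant factor. The obstruction depends only on the extreme degrees.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that every network with all degrees in $[d,\Delta]$, where $d\ge2$, has BD threshold
\[
r^\star\ge\max\bigl\{1,\;c_0\,(d^4/\Delta)^{1/3}\bigr\}.
\]
\end{theorem}

The proof is in Supplementary Note 1. It rests on a conflict between two requirements. Followers must have little total reproductive value, so numerous followers must have high degree. They must also have low temperature, so most of their neighbors must have still higher degree. The maximum degree ends this escalation.

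\subsection*{Cooperation without self-reciprocity}
By Eq.~(\ref{eq:payoff}), a node that switches to cooperation changes its own payoff by $rK_{ii}-1\le r/(d+1)-1$. Under pairwise comparison (PC) and death--birth (DB) updating with averaged payoffs, a known recurrence gives $r^\star\ge d/6$ (Supplementary Note 3). Taking $g=1$ and $q=s$ large in Theorem~\ref{thm:construction} therefore gives the following.

\begin{corollary}\label{cor}
For every $r>2$ and $\varepsilon>0$, there is a triangle-free network with these properties, for averaged payoffs and weak selection.
\begin{enumerate}
\item BD updating favors cooperation at synergy factor $r$.
\item In every state, any defector that starts to cooperate lowers its own payoff by at least $1-\varepsilon$.
\item Neither PC nor DB updating favors cooperation at any positive synergy factor below $1/\varepsilon$.
\end{enumerate}
\end{corollary}

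\section*{Discussion}
The criterion of Wang and Su~\cite{wangsu} evaluates one network at a time. We have optimized its BD version over all networks with given bounds on population size and minimum degree, up to constant factors. The resulting networks have a lower limiting BD threshold, for averaged payoffs, than the families solved in that work, even though their smallest groups grow without bound.

The result also limits two interpretations of the earlier computations. Self-reciprocity and clustering can help cooperation, but Corollary~\ref{cor} shows that neither is required. Likewise, the quantitative agreement between update rules on small and empirical networks does not hold in general. The PC and DB thresholds can exceed the BD threshold of the same network by a factor of order $N^{1/4}$.

Some restrictions remain. The weak-selection limit is taken on each fixed network, and we make no claim at fixed $\delta>0$ or for accumulated payoffs. The networks are large and deliberately designed, and the constants have not been optimized. In particular, for $d=o(N^{1/4})$ we locate the optimal threshold only between $1$ and $2+o(1)$.

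\section*{Methods}
Throughout, $C$ and the constants in $O(\cdot)$ are absolute and may change between occurrences. All degrees lie in $[d,\Delta]$ with $d\ge2$.

\subsection*{Elementary properties}
The generator $Q$ is self-adjoint and nonpositive for the inner product $\ip{h}{h'}=\sum_iv_ih(i)h'(i)$, whose norm we denote by $\|\cdot\|$. Its Dirichlet form is
\[
\mathcal E(h)=\ip{-Qh}{h}=\sum_{\text{edges }\{i,l\}}v_iv_l\,\bigl(h(i)-h(l)\bigr)^2 .
\]
The transition probabilities $p_t(i,j)=(e^{tQ})_{ij}$ satisfy $v_ip_t(i,j)=v_jp_t(j,i)$. For a set $S$, we write $p_t(i,S)$ and $K(i,S)$ for the corresponding sums over $j\in S$. The matrix $K$ is stochastic, and the definitions give
\begin{equation}\label{eq:K}
K_{ij}\le\frac1{d+1},\qquad K_{ij}\le\frac{T_j+v_j}{d},\qquad G_iK_{ij}=G_jK_{ji},\qquad T_j\ge\frac{k_j}{\Delta}.
\end{equation}

Run neutral drift from one uniformly placed cooperator, with every node reproducing at rate one. Two distinct ancestors carry different strategies with probability $2/N$. Hence $\tau_{ij}=\frac N2\int_0^\infty\mathbb P(x_i(t)\ne x_j(t))\,\mathrm dt$, and $\tau$ satisfies the triangle inequality. It follows that
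\begin{equation}\label{eq:triangle}
|D_{ij}|\le D_{ii},\qquad\Upsilon\le\Gamma,\qquad r^\star\ge1 .
\end{equation}

\subsection*{Reduction to a single random walk}
Let $e_z$ be the indicator of node $z$, and define
\begin{equation}\label{eq:phi}
u^z_t=e^{tQ}e_z,\qquad y^z_t=Ku^z_t,\qquad
\phi_z=-\frac2{v_z}\int_0^\infty\ip{\dot u^z_t}{y^z_t}\,\mathrm dt
=-2\int_0^\infty\sum_i\dot p_t(z,i)\,y^z_t(i)\,\mathrm dt .
\end{equation}
A dot denotes a time derivative. We treat Eq.~(\ref{eq:tau}) as a matrix equation with an unknown diagonal source; compare the computational approach of Ref.~\cite{mcavoy}. The source is the BD counterpart of the remeeting times of Ref.~\cite{allen17}.

\begin{lemma}\label{lem:single}
Put $w_z=v_z(D_{zz}+\frac12)>0$ and $V=\sum_iv_i$. Then
\[
\Upsilon=\sum_zw_z\phi_z,\qquad
\Gamma=\sum_zw_z\Bigl(1-\frac{v_z}V\Bigr)\ge\Bigl(1-\frac1d\Bigr)\sum_zw_z .
\]
\end{lemma}

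\begin{proof}
Equation~(\ref{eq:tau}) says that $Q\tau+\tau Q^{\top}=\sum_z(2w_z/v_z)e_ze_z^\top-\mathbf 1\mathbf 1^\top$. Since $Q\mathbf 1=0$,
\[
\frac{\mathrm d}{\mathrm dt}\Bigl(Qe^{tQ}\tau e^{tQ^\top}\Bigr)=\sum_z\frac{2w_z}{v_z}\,\dot u^z_t\,(u^z_t)^\top .
\]
The matrix in parentheses equals $D$ at $t=0$ and tends to zero. Therefore
\[
D_{ij}=-\sum_z\frac{2w_z}{v_z}\int_0^\infty\dot u^z_t(i)\,u^z_t(j)\,\mathrm dt .
\]
Substitute this into Eq.~(\ref{eq:criterion}). For $\Gamma$, use $\|u_0^z\|^2=v_z$, $\|u^z_\infty\|^2=v_z^2/V$ and $V\ge1$.
\end{proof}

Now fix $z$, drop the superscript, and write $T=T_z$. Let $\chi_j$ be the indicator of $\Nb_j$, so that $\|\chi_j\|^2=T_j$. From $Qe_z=v_z\chi_z-Te_z$, we obtain
\begin{equation}\label{eq:h}
u_t=e^{-Tt}e_z+v_zh_t,\qquad
h_t=\int_0^te^{-T(t-a)}e^{aQ}\chi_z\,\mathrm da,\qquad
\dot h_t=Qh_t+e^{-Tt}\chi_z .
\end{equation}
In coordinates, the last equation reads
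\begin{equation}\label{eq:hj}
\dot h_t(j)+T_jh_t(j)=\ip{\chi_j}{h_t}+e^{-Tt}k_{jz}=p_t(z,\Nb_j).
\end{equation}
The right side lies in $[0,1]$ and $h_0=0$. Together with the integral in Eq.~(\ref{eq:h}), this gives
\begin{equation}\label{eq:speed}
0\le h_t(j)\le\min\{1/T_j,1/T\},\qquad|\dot h_t(j)|\le1 .
\end{equation}

\subsection*{Deduction of Theorem~\ref{thm:main}}
The lower bounds follow from Theorem~\ref{thm:lower} with $\Delta=N$. For the upper bound, fix an absolute integer $s\ge s_0$ for which Theorem~\ref{thm:construction} gives $r^\star\le3g$. Set
\[
q=\Bigl\lfloor\min\Bigl\{d,\bigl(N/(4s^5d)\bigr)^{1/3}\Bigr\}\Bigr\rfloor .
\]
If $q\ge s$, take $g=\lceil d/q\rceil\le2d/q$. Then $\mathcal F(g,q,s)$ has minimum degree at least $d$ and at most $4s^5dq^3\le N$ nodes. Its threshold is at most $6d/q$, which has the required order.

If $q<s$, then $d<s$ or $N<4s^8d$. In either case $d=O(\max\{1,(d^4/N)^{1/3}\})$. Use the complete bipartite graph with $d$ nodes on each side. By the regular-graph formula~\cite[Supplementary Note 2]{wangsu}, its threshold is $(d+1)(2d-1)/(d-1)\le5d$.

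Finally, if $d^4/N\to0$, take $g=1$, $s=\lfloor(N/(2d^4))^{1/9}\rfloor$ and $q=\max\{d,s\}$. The network has at most $2s^9d^4\le N$ nodes, and its threshold tends to $2$. \qed

\section*{Supplementary Note 1: The lower bound on any network}
We prove Theorem~\ref{thm:lower}. Put $\theta=(\Delta/d)^{1/3}\ge1$, so that every temperature is at least $\theta^{-3}$. By Eq.~(\ref{eq:triangle}) and Lemma~\ref{lem:single}, it suffices to show that
\begin{equation}\label{eq:goal}
\phi_z\le C\theta/d\qquad\text{for every node }z.
\end{equation}
Fix $z$ and write $Y_t=Kh_t$, so that $y_t=e^{-Tt}Ke_z+v_zY_t$. We first bound time averages of $Y_t$, then its derivative, and finally the integral defining $\phi_z$.

\subsection*{1.1 Counting followers}
\begin{lemma}\label{lem:average}
Let $\eta(t)=(\theta/t)^{3/2}+\theta^{3/4}/t$. For every node $i$ and every $t>0$,
\[
\int_0^{2t}Y_b(i)\,\mathrm db\le Ct^2\eta(t).
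\]
\end{lemma}

\begin{proof}
Put $\lambda=1/t$ and $\bar h=\lambda\int_0^\infty e^{-\lambda b}h_b\,\mathrm db$. Equations~(\ref{eq:h}) and (\ref{eq:speed}) give
\[
(\lambda-Q)\bar h=\frac{\lambda}{\lambda+T}\chi_z,\qquad
\ip{\mathbf 1}{\bar h}=\frac{T}{\lambda+T}\le1,\qquad0\le\bar h(j)\le\frac1{T_j}.
\]
For $a>0$, let $\bar h\wedge a$ denote the pointwise minimum. Comparing the two forms edge by edge, we get
\begin{equation}\label{eq:energy}
\mathcal E(\bar h\wedge a)\le\ip{-Q\bar h}{\bar h\wedge a}\le\frac{\lambda}{\lambda+T}\ip{\chi_z}{\bar h\wedge a}\le\lambda a .
\end{equation}
Let $S_a=\{j:\bar h(j)>a\}$. Then $v(S_a)\le1/a$. Every $j\in S_a$ has $T_j<1/a$, and hence $k_j<\Delta/a$ by Eq.~(\ref{eq:K}). We count the nodes $j\in S_a$ in two classes.

Suppose that at least half of the neighbors of $j$ lie outside $S_{a/2}$. The edges to those neighbors contribute at least
\[
\frac{k_j}2\cdot\frac{v_j}\Delta\cdot\frac{a^2}4=\frac{a^2}{8\Delta}
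\]
to $\mathcal E(\bar h\wedge a)$. These edge sets are disjoint for different $j$. By Eq.~(\ref{eq:energy}), there are at most $8\Delta\lambda/a$ such nodes.

Otherwise, at least half of the neighbors $l$ of $j$ lie in $S_{a/2}$, and these have $v_l>a/(2\Delta)$. Then $1/a>T_j\ge k_ja/(4\Delta)$, so $k_j\le4\Delta/a^2$. Since $v(S_a)\le1/a$, there are at most $4\Delta/a^3$ such nodes.

The second inequality in Eq.~(\ref{eq:K}) now yields
\[
K(i,S_a)\le\frac{|S_a|}{ad}+\frac{v(S_a)}d\le8\theta^3\Bigl(\frac\lambda{a^2}+\frac1{a^4}\Bigr)+\frac{v(S_a)}d .
\]
Use this bound for $a>a_0=(\theta^3\lambda)^{1/2}+\theta^{3/4}$, and use $K(i,S_a)\le1$ for smaller $a$. As $\int_0^\infty v(S_a)\,\mathrm da\le1$ and $a_0\ge1$,
\[
(K\bar h)(i)=\int_0^\infty K(i,S_a)\,\mathrm da\le10a_0=10t\,\eta(t).
\]
Since $Y_b\ge0$, the integral in the lemma is at most $e^2t\,(K\bar h)(i)$.
\end{proof}

\subsection*{1.2 From averages to derivatives}
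\begin{lemma}\label{lem:derivative}
With $t_1=\theta^{10}$, we have $\displaystyle\int_0^{t_1}\max_i|\dot Y_t(i)|\,\mathrm dt\le C\theta$.
\end{lemma}

\begin{proof}
The function $h_t$ extends to an entire function $h_\zeta$. Suppose that $|\arg\zeta|\le\pi/3$. Then $e^{\zeta Q}$ is a contraction for $\|\cdot\|$, and $\operatorname{Re}\zeta\ge|\zeta|/2$. For any $\mu>0$, the Cauchy--Schwarz inequality gives
\[
\int_0^{|\zeta|}e^{-\mu a/2}\,\mathrm da\le\sqrt{|\zeta|/\mu}.
\]
Integrating along the segment from $0$ to $\zeta$ in Eq.~(\ref{eq:h}), we obtain $\|h_\zeta\|\le\sqrt{|\zeta|}$. Solving the first equality of Eq.~(\ref{eq:hj}) along the same segment gives
\[
|h_\zeta(j)|=\Bigl|\int_0^\zeta e^{-T_j(\zeta-a)}\bigl(\ip{\chi_j}{h_a}+e^{-Ta}k_{jz}\bigr)\mathrm da\Bigr|
\le\sqrt{|\zeta|/T_j}\,\sqrt{T_j|\zeta|}+|\zeta|=2|\zeta| .
\]
Thus $|Y_\zeta(i)|\le2|\zeta|$ in this sector. Fix $m=79$; any sufficiently large constant would do. Cauchy's estimate on the disc of radius $b/2$ about $b>0$ shows that the $m$th derivative of $Y_b(i)$ is at most $Cb^{1-m}$ in absolute value.

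We interpolate between this estimate and Lemma~\ref{lem:average}, as in the Landau--Kolmogorov inequalities. Let $t\ge\theta$ and $0<\epsilon\le1$, and let $\Pi$ be the Taylor polynomial of $b\mapsto Y_b(i)$ at $t$, of degree $m-1$. On $[t,t+\epsilon t]$, the remainder is at most $Ct\epsilon^m$. By Lemma~\ref{lem:average}, the mean of $|\Pi|$ on this interval is at most $Ct(\eta(t)/\epsilon+\epsilon^m)$. All norms on polynomials of degree less than $m$ on $[0,1]$ are equivalent, so $\epsilon t|\Pi'(t)|$ is at most a constant times this mean. Hence
\[
|\dot Y_t(i)|\le C\bigl(\eta(t)\epsilon^{-2}+\epsilon^{78}\bigr).
\]
Since $\eta(t)\le2$, we may take $\epsilon=(\eta(t)/2)^{1/80}$. This gives $|\dot Y_t(i)|\le C\eta(t)^{39/40}$, and
\[
\int_\theta^{t_1}\eta(t)^{39/40}\,\mathrm dt\le\int_\theta^\infty(\theta/t)^{117/80}\,\mathrm dt+40\,\theta^{3/4}t_1^{1/40}\le C\theta .
\]
For $t\le\theta$, Eq.~(\ref{eq:speed}) gives $|\dot Y_t(i)|\le1$.
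\end{proof}

\subsection*{1.3 Early and late times}
Write $\phi_z/2=I_1+I_2$ by splitting the integral in Eq.~(\ref{eq:phi}) at $t_1$. Integration by parts gives
\[
I_1=K_{zz}-\sum_ip_{t_1}(z,i)\,y_{t_1}(i)+\int_0^{t_1}\sum_ip_t(z,i)\,\dot y_t(i)\,\mathrm dt .
\]
We have $p_t(z,i)\ge v_ih_t(i)$, $y_t\ge v_zKh_t$ and $\dot y_t\le v_z\dot Y_t$. Lemma~\ref{lem:derivative} therefore yields
\begin{equation}\label{eq:I1}
I_1\le C\theta/d-v_z\ip{h_{t_1}}{Kh_{t_1}} .
\end{equation}

At late times, $K$ acts on $h_t$ almost as the identity. On the eigenspace of $-Q$ with eigenvalue $\mu\ge0$, the map $\chi_z\mapsto h_t$ multiplies by $\psi=\int_0^te^{-T(t-a)-\mu a}\,\mathrm da\le1/T$. Splitting this integral at $t/2$ shows that
\[
\mu\psi\le e^{-Tt/2}+\mu e^{-\mu t/2}/T\le2/(Tt).
\]
Consequently $\|h_t\|\le T^{-1/2}$ and $\|Qh_t\|\le2T^{-1/2}/t$. With Eq.~(\ref{eq:h}) and $T\ge\theta^{-3}$, we obtain
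\begin{equation}\label{eq:spectral}
\|h_t\|\le\theta^{3/2},\qquad\|\dot h_t\|\le3\theta^{3/2}/t,\qquad\mathcal E(h_t)\le2\theta^3/t .
\end{equation}

The matrix $M$ is a contraction for the norm $|h|_G^2=\sum_iG_ih(i)^2$, and $\|h\|\le|h|_G/d$. By the Cauchy--Schwarz inequality,
\[
|(M-I)h|_G^2\le\sum_i\sum_{l\in\Nb_i}\bigl(h(l)-h(i)\bigr)^2\le2\Delta^2\mathcal E(h).
\]
Since $K-I=(M+I)(M-I)$, it follows that
\begin{equation}\label{eq:KI}
\|(K-I)h_t\|\le2\sqrt2\,\theta^3\,\mathcal E(h_t)^{1/2}\le4\theta^{9/2}t^{-1/2}.
\end{equation}
Equation~(\ref{eq:K}) also gives $\|Ke_z\|^2\le d^{-2}\sum_iK_{zi}G_z/G_i\le\theta^3/d^2$. As $e^{-Tt}\le\theta^{3/2}t^{-1/2}$, we conclude that
\begin{equation}\label{eq:error}
\|y_t-v_zh_t\|\le e^{-Tt}\|Ke_z\|+v_z\|(K-I)h_t\|\le5\theta^{9/2}t^{-1/2}/d .
\end{equation}

By Eq.~(\ref{eq:h}), the integrand of $I_2$ is
\[
-\frac{\ip{\dot u_t}{y_t}}{v_z}=Te^{-Tt}y_t(z)-v_z\ip{\dot h_t}{h_t}-\ip{\dot h_t}{y_t-v_zh_t}.
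\]
Equations~(\ref{eq:K}) and (\ref{eq:speed}) give $y_t(z)\le2\theta^3/d$. The first term thus integrates to at most $2\theta^3e^{-Tt_1}/d\le2/d$. The second integrates to at most $v_z\|h_{t_1}\|^2/2$. By Eqs.~(\ref{eq:spectral}) and (\ref{eq:error}), the third integrates to at most $30\theta^6t_1^{-1/2}/d=30\theta/d$. Finally, Eqs.~(\ref{eq:spectral}) and (\ref{eq:KI}) give $\|h_{t_1}\|^2\le\ip{h_{t_1}}{Kh_{t_1}}+4\theta$. Hence
\[
I_2\le C\theta/d+\tfrac12v_z\ip{h_{t_1}}{Kh_{t_1}} .
\]
The inner product is nonnegative because $h_{t_1}\ge0$. Adding Eq.~(\ref{eq:I1}) proves Eq.~(\ref{eq:goal}), and with it Theorem~\ref{thm:lower}. \qed

\section*{Supplementary Note 2: The threshold of the synthetic networks}
We prove Theorem~\ref{thm:construction}. By Table~\ref{tab}, the minimum degree is $d=g(q+2)\ge gs$. The number of nodes is $gn^2(1+q+sq^2)+2gn+gs^3q^3$, which is at most $2gs^5q^4$ for large $s$.

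The ancestral walk jumps into each adjacent block $X$ at rate $v(X)$ and lands on a uniform node of that block. Three facts follow from the table.
\begin{enumerate}
\item[(a)] Every holding time has mean $1/T_j=O(sq)$.
\item[(b)] From $B$, the next jump goes to $A$ of the same cell with probability $1-O(1/s)$. The same holds from $A$ to $L$. From $H$, the walk always jumps to a $B$ block, and from $R$ to an $L$ block.
\item[(c)] From any node of a cell, the walk leaves that cell at rate at most $2/(s^2q)$.
\end{enumerate}
We evaluate the weights $w_z$ and the numbers $\phi_z$ of Lemma~\ref{lem:single} in turn.

\subsection*{2.1 Leaders carry half of the weight}
By symmetry, $\tau$ takes a single value $\tau_{LR}$ on leader--relay edges and a single value $\tau_{LA}$ on leader--follower edges. Let $\tau_0$ be the larger of these. We first show that every meeting time is $O(\tau_0)$.

Any two leaders are connected by at most four leader--relay edges, so their meeting time is at most $4\tau_0$. The number $D_{zz}$ is the same for all leaders $z$. Applying Eqs.~(\ref{eq:tau}) and (\ref{eq:triangle}) to two distinct leaders gives $D_{zz}\ge1/2$. For a leader $z$ and any $i\ne z$, we therefore have
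\[
-D_{iz}=1+D_{zi}\le3D_{zz}\le3T_z\tau_0=O\bigl(\tau_0/(sq)\bigr).
\]
Let $\sigma$ be the first time that the walk $X_t$, started at $i$, visits a leader. By (b), from any node it does so within three jumps with probability $1-O(1/s)$. Thus (a) gives $\mathbb E\sigma=O(sq)$. Dynkin's formula for the function $i\mapsto\tau_{iz}$ yields
\[
\tau_{iz}=\mathbb E\,\tau_{X_\sigma z}-\mathbb E\int_0^\sigma D_{X_tz}\,\mathrm dt=O(\tau_0).
\]
The triangle inequality extends this bound to all pairs.

Now sum $v_iv_l\tau_{il}$ over the edges that meet one cell. The edges at its leaders contribute
\[
v(L)\bigl(2v(R)\tau_{LR}+v(A)\tau_{LA}\bigr)\ge\frac{\tau_0}{Cs^2q^2}.
\]
The other edges contribute at most $Cv(B)(v(A)+v(H))\tau_0=O(\tau_0/(s^3q^2))$. Every edge meets exactly one cell, no two leaders are adjacent, and $\Gamma$ counts each edge twice. Hence $\sum_{z\text{ leader}}v_zD_{zz}=(\frac12+O(1/s))\Gamma$.

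By definition, $\sum_zw_z=\Gamma+V/2$, so Lemma~\ref{lem:single} gives $V=O(\Gamma/d)$. Therefore
\begin{equation}\label{eq:weights}
\sum_{z\text{ leader}}w_z=\bigl(\tfrac12+O(1/s)\bigr)\Gamma,\qquad\sum_zw_z\le2\Gamma .
\end{equation}

\subsection*{2.2 Other nodes contribute little benefit}
We claim that, for every node $z$,
\begin{equation}\label{eq:variation}
\int_0^\infty\sum_i|\dot p_t(z,i)|\,\mathrm dt\le C .
\end{equation}
Permuting rows, columns, or nodes within a block gives automorphisms of the network. Those fixing $z$ have at most $18$ orbits. The largest count occurs when $z$ lies in a cell: there are four classes of cells with three blocks each, four classes of relays, the hubs, and $z$ itself.

The functions constant on these orbits form a $Q$-invariant space containing $e_z$. For each orbit $S$, the function $p_t(z,S)=\ip{\mathbf 1_S}{u_t}/v_z$ is thus a combination of at most $18$ real exponentials. By Rolle's theorem, its derivative changes sign at most $17$ times. Its values lie in $[0,1]$, so its total variation is at most $18$. Since $p_t(z,\cdot)$ is constant on orbits, Eq.~(\ref{eq:variation}) follows.

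If $z$ is not a leader, then $v_z\le1/(gs^2q)$, because $q\ge s$. Equations~(\ref{eq:K}) and (\ref{eq:speed}) and fact (a) give
\[
0\le y_t(i)\le1/d+v_z\max_j(1/T_j)=O\bigl(1/(gs)\bigr).
\]
By Eq.~(\ref{eq:variation}),
\begin{equation}\label{eq:nonleader}
g\phi_z=O(1/s)\qquad\text{if $z$ is not a leader.}
\end{equation}

\subsection*{2.3 The benefit of a leader}
Let $z$ be a leader, and let $L,A,B$ now denote the blocks of its own cell. Put $\ell_t=p_t(z,L)$, and put $\beta_t=p_t(j,L)$ for $j\in B$. We claim that, uniformly in $i$ and $t$,
\begin{equation}\label{eq:y}
g\,y_t(i)=\beta_t\mathbf 1_L(i)+O(1/s).
\end{equation}
To see this, divide the sum $y_t(i)=\sum_jK_{ij}u_t(j)$ into three parts.

First, $\sum_{j\in L}u_t(j)=\ell_t\le1$ by reversibility. The nodes of $L$ thus contribute at most $1/d\le1/(gs)$.

Second, if $j$ is a relay or a hub, Eq.~(\ref{eq:speed}) gives $u_t(j)\le v_z/T_j=O(1/(gs))$ for all $t$. A walk from another cell must visit a relay or a hub before it reaches $z$. By the strong Markov property, the same bound holds for every $j$ outside the cell of $z$.

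Third, symmetry gives $u_t(j)=p_t(j,L)/g$ for $j\in A\cup B$. With probability $1-O(1/s)$, a step of the Markov matrix $M$ follows the pattern of block types
\[
R\to L\to A\to B\to H\to B .
\]
The steps $L\to A$ and $A\to B$ stay in the same cell. The steps $R\to L$ and $H\to B$ choose uniformly among at least $n$ cells. Following two steps from each type of node, we find that $K(i,A)=O(1/s)$ and $K(i,B)=\mathbf 1_L(i)+O(1/s)$ for every $i$. This proves Eq.~(\ref{eq:y}).

Equations~(\ref{eq:variation}) and (\ref{eq:y}) give
\begin{equation}\label{eq:leaderint}
g\phi_z=-2\int_0^\infty\dot\ell_t\,\beta_t\,\mathrm dt+O(1/s).
\end{equation}
By symmetry, $\ell_t=\ip{\mathbf 1_L}{e^{tQ}\mathbf 1_L}/v(L)$. The spectral theorem shows that $\ell_t$ is nonincreasing and convex, with $\ell_0=1$ and $\ell_\infty=v(L)/V\le1/s$.

Put $t_0=s^{3/2}q$. By (c), the walk from $z$ leaves its cell before $t_0$ with probability $O(s^{-1/2})$. By reversibility, $p_t(z,A\cup B)\le v(A\cup B)/v(L)=O(1/s)$. Hence
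\begin{equation}\label{eq:stay}
1-\ell_{t_0}=O(s^{-1/2}).
\end{equation}
Let $\sigma$ be the hitting time of $L$ from a node of $B$. Facts (a) and (b) and Markov's inequality give $\mathbb P(\sigma>t_0)=O(s^{-1/2})$. The strong Markov property gives $\beta_t=\mathbb E[\ell_{t-\sigma};\sigma\le t]$. If $\sigma\le t_0\le t$, convexity implies $0\le\ell_{t-\sigma}-\ell_t\le1-\ell_{t_0}$. Thus
\[
\beta_t=\ell_t+O(s^{-1/2})\qquad(t\ge t_0).
\]
The positive measure $-\dot\ell_t\,\mathrm dt$ has total mass at most one. By Eq.~(\ref{eq:stay}), it gives mass $O(s^{-1/2})$ to $[0,t_0]$. We may therefore replace $\beta_t$ by $\ell_t$ in Eq.~(\ref{eq:leaderint}), obtaining
\begin{equation}\label{eq:leader}
g\phi_z=1-\ell_\infty^2+O(s^{-1/2})=1+O(s^{-1/2}).
\end{equation}
Inserting Eqs.~(\ref{eq:weights}), (\ref{eq:nonleader}) and (\ref{eq:leader}) into Lemma~\ref{lem:single} gives $g\Upsilon=(\frac12+O(s^{-1/2}))\Gamma$. This proves Theorem~\ref{thm:construction}. \qed

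\section*{Supplementary Note 3: Comparison with PC and DB updating}
The bound $r^\star\ge d/6$ used in Corollary~\ref{cor} is a short consequence of published identities. Let $P_{ij}=k_{ij}/k_i$. Let $\hat\tau_{ij}$ be the expected meeting time when, at each step, one of two walkers is chosen at random and moves according to $P$. It satisfies the triangle inequality for the same reason as $\tau$. Put
\[
\hat\tau^{(a)}=\sum_{i,j}k_i(P^a)_{ij}\hat\tau_{ij},\qquad\hat\tau_i=1+\sum_jP_{ij}\hat\tau_{ij},\qquad\kappa=\sum_ik_i .
\]
With $m=1$ for PC and $m=2$ for DB, the criterion of Ref.~\cite{wangsu} is $r\Upsilon^{(m)}>\hat\tau^{(m)}$, where
\[
\Upsilon^{(m)}=\sum_{i,l,j}k_i(P^m)_{il}K_{ij}(\hat\tau_{lj}-\hat\tau_{ij}).
\]
The recurrence of Allen et al.~\cite{allen17} is $\hat\tau^{(a+1)}-\hat\tau^{(a)}=\sum_ik_i(P^a)_{ii}\hat\tau_i-\kappa$, with $\hat\tau^{(0)}=0$. Since $P_{ii}=0$, it gives $\hat\tau^{(m)}=\sum_ik_i\hat\tau_i-m\kappa$. Since $(P^a)_{ii}\le1/d$ for $a\ge1$, and $m\le d$, it also gives
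\[
\hat\tau^{(m+2)}-\hat\tau^{(2)}\le m\Bigl(\frac1d\sum_ik_i\hat\tau_i-\kappa\Bigr)\le\frac md\,\hat\tau^{(m)} .
\]
The left side is the value of $\Upsilon^{(m)}$ when $K$ is replaced by $P^2$. Corresponding rows of $M$ and $P$ differ by at most $2/d$ in $\ell^1$, so those of $K$ and $P^2$ differ by at most $4/d$. By the triangle inequality, the replacement changes $\Upsilon^{(m)}$ by at most $4\hat\tau^{(m)}/d$. Thus $\Upsilon^{(m)}\le6\hat\tau^{(m)}/d$, as required. \qed

\end{document}
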